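# An Exact Outcome Space Method for Minimizing a Product of Positive Convex Functions, with an Optimal Number of Subproblems for Rational Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a branch and bound algorithm for minimizing a product of a fixed number $p\ge2$ of positive convex functions over a compact convex set. Its subproblems are weighted sums of the factors, assumed to be solved exactly, and it converges on every instance. Suppose that the factors are at least 1, that the optimal value is at most $N$, and that at some optimal solution the factors are rational with a common denominator at most $\Delta$. Then the algorithm reaches an exact optimum after
$$O\big(\Delta^{p-1}N^{(p-1)/(p+1)}(\log 2N)^{p-1}\big)$$
subproblems, and it stops within this bound if $\Delta$ is known. For large $N$ the bound is optimal up to a constant factor among all algorithms, even randomized ones, that access the feasible set only through convex programs. For explicit linear data with an integer optimal outcome, the exponent of $N$ is also optimal for deterministic running time under the Strong Exponential Time Hypothesis.

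**Keywords:** Global optimization, convex multiplicative programming, branch and bound, finite termination, oracle complexity

## 1 Introduction

We consider the problem
$$(SP_D)\qquad \min\ \phi(x)=f_1(x)\cdots f_p(x)\quad\text{s.t. } x\in D,$$
where $D\subset R^n$ is nonempty, compact and convex, and the $f_i$ are finite convex functions that are positive on $D$. The problem is NP-hard even for two linear factors [14]. Write $f=(f_1,\dots,f_p)$ and let $\phi^*$ be the optimal value. If $x^*$ is optimal, we call $f(x^*)$ an *optimal outcome*. Throughout, $p\ge2$ is fixed, implied constants depend only on $p$, and
$$\alpha=\frac{p-1}{p+1},\qquad Q_\Delta=\{a/q\mid a\in Z^p,\ a>0,\ q\in Z,\ 1\le q\le\Delta\}.$$

For $p=2$, Wu, Gao and Ouyang [20, Theorem 7] show that their simplicial algorithm either stops at an optimum or produces a sequence whose cluster points are optimal. They give no bound on the work, and the optimum may never be reached even if it is integral. For example, take $f_1=x$, $f_2=(x-6)^2+9$ and $D=[3,6]$. Since $\phi(x)-50=(x-5)^2(x-2)$, the only optimal solution is $x=5$. On this instance their algorithm bisects intervals, so it generates only points $3+3j2^{-k}$, and none of these is 5.

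Two earlier approaches give exact bounds when the outcome set is a polytope with integer vertices and $\phi^*\le N$.

The first is to run an approximation scheme [6, 11, 15] with relative tolerance $\varepsilon<1/N$. Even at the rate $\varepsilon^{-(p-1)/2}$ of classical polyhedral approximation [5, 18], this gives the exponent $(p-1)/2$ in $N$.

The second is to enumerate vertices. By Andrews' theorem [2], a full-dimensional lattice polytope of volume $V$ has $O(V^\alpha)$ vertices, but $V$ is not bounded in terms of $N$. The closest results to ours are those of Alcántara et al. [1] and Balog and Bárány [3]. They show that one particular polygon, the integer hull of $\{y>0\mid y_1y_2\ge N\}$, has $\Theta(N^{1/3}\log N)$ vertices.

Neither approach is exact when the outcome set has a curved boundary. We assume only that *one optimal outcome* lies in $Q_\Delta$. Jiang [8] studies convex minimization under a hypothesis of the same kind. Our hypothesis holds for every linear instance $D=\{x\mid Ax\le b\}$ with integer data, with $\Delta$ the largest absolute subdeterminant of $A$, because some vertex is optimal. For factors at least 1 and large $N$, we show that the worst-case number of convex programs needed for an exact solution is
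$$\Theta\big(\Delta^{p-1}N^{\alpha}(\log N)^{p-1}\big).$$
For two factors this is $\Theta(\Delta N^{1/3}\log N)$. It is sublinear in $N$ for every $p$.

The main device is to test rational points in decreasing order of their product. The successful tests are few because few products are possible near $\phi^*$. The failed tests are few because the points at which they occur are in convex position.

Section 2 passes to the outcome space and its weights. Section 3 develops the branching, deleting and testing rules. Section 4 states the algorithm and proves the main theorem. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Equivalent problem in the outcome space

Let $Y=f(D)$ and $z(y)=y_1\cdots y_p$, so that $\phi^*=\min_Y z$. Fix an optimal outcome $y^*$. For $w>0$ consider the convex program
$$(SCP_w)\qquad h(w)=\min\{w\cdot f(x)\mid x\in D\},$$
and let $x(w)$ be any of its minimizers. We assume that these programs are solved exactly. Put
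$$\psi(w)=\frac{(h(w)/p)^p}{z(w)},\qquad \omega(y)=\Big(\frac{y_p}{y_1},\dots,\frac{y_p}{y_{p-1}},1\Big).$$
The next theorem is a quantitative form of the identity $\phi^*=\min\psi$, which underlies the method of Kuno, Yajima and Konno [12].

**Theorem 1** For every $w>0$ we have $\phi(x(w))\le\psi(w)$. If $y>0$, $p\eta^2\le1$ and $\omega(y)\le w\le(1+\eta)\omega(y)$, then
$$(1-p\eta^2)\frac{(w\cdot y/p)^p}{z(w)}\le z(y)\le\frac{(w\cdot y/p)^p}{z(w)}.\tag{1}$$

**Proof** The right inequality is the arithmetic-geometric mean inequality and holds for all $w,y>0$. Taking $y=f(x(w))$ gives the first claim.

Let $s_i=w_iy_i/y_p\in[1,1+\eta]$, and let $\bar s$ be their mean. The logarithm of $(w\cdot y/p)^p/(z(w)z(y))$ is
$$p\log\bar s-\sum_i\log s_i\le\sum_i(s_i-1-\log s_i)\le p\eta^2.$$
The left inequality follows from $(1-t)e^t\le1$. □

To *test* a point $y>0$ means to solve $(SCP_w)$ with $w=1/y=(1/y_1,\dots,1/y_p)$. The test *succeeds* if $h(1/y)\le p$ and *fails* otherwise. Let
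$$H^-(y)=\Big\{y'\ \Big|\ \sum_i y_i'/y_i\le p\Big\}.$$

**Theorem 2**

(a) If the test of $y$ succeeds, then $\phi(x(1/y))\le z(y)$.

(b) If it fails, then $H^-(y)\cap Y=\emptyset$.

(c) If $y'>0$, $y'\ne y$ and $z(y')\ge z(y)$, then $y'\notin H^-(y)$.

**Proof** Part (a) follows from Theorem 1, and (b) from the definition of $h$. In (c) the ratios $y'_i/y_i$ have product at least 1. Their sum is therefore at least $p$, with equality only if they all equal 1. □

## 3 Branch and bound method

The method is given a vector $l$ with $0<l\le y^*$. One can always take $l_i=\min_Df_i$, at the cost of $p$ convex programs. If $y^*\in Q_\Delta$, one can also take $l_i=1/\Delta$. Define
$$R=\phi^*/z(l)\ge1,\qquad \Lambda=(\log_2 2R)^{p-1}.$$
The *incumbent* is the best feasible point returned by any subproblem so far.

### 3.1 Partition of the weights

First test $l$, and put $R_0=\phi(x(1/l))/z(l)$. Since $1\le y_i^*/l_i\le R$, we have $h(1/l)\le pR$. Theorem 1 then gives $R\le R_0\le R^p$. Hence $w=\omega(y^*)$ satisfies
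$$R_0^{-1}\,l_p/l_i\le w_i\le R_0\,l_p/l_i\quad(i<p),\qquad w_p=1.\tag{2}$$

An interval of level $k$ is one of the $2^k$ equal closed parts of an interval $[2^e,2^{e+1}]$, $e\in Z$. A box of level $k$ is the product of $p-1$ such intervals and $\{1\}$. It splits into $2^{p-1}$ boxes of level $k+1$. The upper corner $w_B$ of a box $B$ of level $k$ satisfies
$$w\le w_B\le(1+2^{-k})w\qquad(w\in B).$$

Let $\varepsilon_k=p4^{-k}$, and let $k_0$ be the least $k$ with $\varepsilon_k\le1/2$. The initial family $\mathcal B_{k_0}$ consists of the $O(\Lambda)$ boxes of level $k_0$ that meet the region (2).

### 3.2 Bounds and deleting rule

In stage $k$ we solve $(SCP_{w_B})$ for every $B\in\mathcal B_k$. Let $\gamma_k$ be the incumbent value after this has been done. We then apply the following rule.

(D1): delete $B$ if $(1-\varepsilon_k)\psi(w_B)>\gamma_k$.

The remaining boxes are split to form $\mathcal B_{k+1}$.

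**Theorem 3** We have $|\mathcal B_k|=O(2^{(p-1)k}\Lambda)$. No box containing $\omega(y^*)$ is deleted, and
$$(1-\varepsilon_k)\gamma_k\le\phi^*\le\gamma_k.\tag{3}$$

**Proof** The count follows from the splitting rule. Suppose $\omega(y^*)\in B\in\mathcal B_k$. By (1) and $h(w_B)\le w_B\cdot y^*$,
$$(1-\varepsilon_k)\psi(w_B)\le\phi^*\le\gamma_k.$$
So $B$ is kept, and by induction such a box exists in every stage. Theorem 1 gives $\gamma_k\le\psi(w_B)$, which proves (3). □

### 3.3 Rational points in convex position

A finite set is in *convex position* if each of its points is a vertex of its convex hull. We use the following consequence of the theorem of Reisner, Schütt and Werner [17].

*There are constants $m_0$ and $c$, depending only on $p$, such that every $p$-dimensional polytope $P\subset R^p$ with $m\ge m_0$ vertices has a vertex $v$ for which the hull $P'$ of the other vertices satisfies*
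$$\operatorname{vol}P-\operatorname{vol}P'\le c\,m^{-1/\alpha}\operatorname{vol}P.\tag{4}$$

For $\Delta=1$ the next statement is Andrews' bound [2]. Petrov [16] gives related estimates for varying denominators.

**Theorem 4** A subset of $Q_\Delta$ that is in convex position and lies in a box $\prod_i[0,b_i]$ of volume $V$ has $O((\Delta^{p+1}V)^\alpha)$ points.

**Proof** We may assume the set is nonempty. Then $b_i\ge1/\Delta$ for all $i$, so $\Delta^{p+1}V\ge1$. The box contains the origin and the unit vectors divided by $\Delta$, and these points span $R^p$ affinely. Adding a point outside the current affine hull preserves convex position. We may therefore assume that the set is the vertex set of a $p$-dimensional polytope $P$, with every vertex having a denominator at most $\Delta$. We may also assume that it has $m\ge m_0$ points.

A nondegenerate simplex with vertices $a^j/q_j$, $0\le j\le p$, has volume
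$$\frac{|\det((a^j,q_j))_j|}{p!\,q_0\cdots q_p}\ge\frac1{p!\,\Delta^{p+1}}.$$
Take $v$ and $P'$ as in (4). If $P'$ is full-dimensional, then $v$ lies strictly beyond one of its facets. Together with $p$ affinely independent vertices of that facet, $v$ spans a simplex whose interior lies in $P\setminus P'$. If $P'$ is not full-dimensional, the left side of (4) is $\operatorname{vol}P$. In both cases $1/(p!\Delta^{p+1})\le c\,m^{-1/\alpha}V$. □

### 3.4 Testing rational outcomes

Let $\Delta_k\ge0$ be the largest integer with
$$\Delta_k^{p+1}\max\{1,\gamma_k\}\le2^{(p+1)k}.\tag{5}$$
The *sweep* of stage $k$ starts from the finite set
$$C=\{y\in Q_{\Delta_k}\mid y\ge l,\ (1-\varepsilon_k)\gamma_k\le z(y)\le\gamma_k\}.$$
While $C\ne\emptyset$, it tests a point $y\in C$ with the largest $z(y)$, updates the incumbent, and applies one of two rules.

(D2): if the test succeeds, delete from $C$ every $y'$ with $z(y')\ge z(y)$.

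(D3): if the test fails, delete from $C$ every point of $H^-(y)$.

Either rule deletes $y$ itself.

**Theorem 5** The sweep of stage $k$ makes $O(2^{(p-1)k}\Lambda)$ tests. If $y^*\in Q_{\Delta_k}$, the incumbent is optimal at its end.

**Proof** If $y^*\in Q_{\Delta_k}$, then $y^*\in C$ initially, by (3). By Theorem 2(b), rule (D3) never deletes $y^*$. So it is deleted after a successful test of some $y$ with $z(y)\le\phi^*$. By Theorem 2(a), that test returns an optimal solution.

We now count the successful tests. By (D2) they occur at distinct values of $z$. Each value is an integer multiple of $q^{-p}$ for some $q\le\Delta_k$, and all lie in an interval of length $\varepsilon_k\gamma_k$. By (5), their number is at most
$$\sum_{q\le\Delta_k}(1+\varepsilon_k\gamma_kq^p)\le\Delta_k+\varepsilon_k\gamma_k\Delta_k^{p+1}\le2^k+p\,2^{(p-1)k}.$$

Let $y^1,y^2,\dots$ be the points whose tests fail, in the order tested. If $s>t$, then $y^s\notin H^-(y^t)$, because $y^s$ survived (D3). If $s<t$, then $z(y^s)\ge z(y^t)$, and $y^s\notin H^-(y^t)$ by Theorem 2(c). Thus the half-space $H^-(y^t)$ contains $y^t$ and none of the other points. These points are therefore in convex position.

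Group them by the integers $e_i=\lceil\log_2y_i\rceil$. Since $y\ge l$ and $z(y)\le\gamma_k\le2\phi^*$, we have $l_i\le y_i\le2Rl_i$. So there are $O(\Lambda)$ choices of $e_1,\dots,e_{p-1}$. Since $\gamma_k/2\le z(y)\le\gamma_k$, each choice leaves $O(1)$ values of $e_p$. Each group lies in a box $\prod_i[0,2^{e_i}]$ of volume at most $2^p\gamma_k$. By Theorem 4 and (5), it has $O(2^{(p-1)k})$ points. □

A similar dyadic grouping is used for the hyperbola in [1].

## 4 Algorithm and its convergence

### 4.1 The outcome space algorithm

**Algorithm 1** The input is $l$ and a bound $\Delta$ such that $y^*\in Q_\Delta$. If no such bound is known, put $\Delta=\infty$.

*step 1* Test $l$, construct $\mathcal B_{k_0}$, and set $k\leftarrow k_0$.

*step 2* Solve $(SCP_{w_B})$ for all $B\in\mathcal B_k$. Compute $\gamma_k$ and $\Delta_k$, and apply (D1).

*step 3* Perform the sweep with (D2) and (D3). Let $x^k$ be the incumbent.

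*step 4* If $\Delta_k\ge\Delta$, stop and return $x^k$. Otherwise split the remaining boxes, set $k\leftarrow k+1$, and go to *step 2*.

### 4.2 Convergence proof

**Theorem 6** Let $N=\max\{1,\phi^*\}$.

(a) On every instance, Algorithm 1 solves $O(2^{(p-1)k}\Lambda)$ subproblems up to the end of stage $k$, and $(1-p4^{-k})\phi(x^k)\le\phi^*$. If it does not stop, every cluster point of $\{x^k\}$ is optimal.

(b) If $y^*\in Q_q$ for a positive integer $q$, which need not be known, then the incumbent is exactly optimal after $O(q^{p-1}N^\alpha\Lambda)$ subproblems.

(c) If the input bound $\Delta$ is finite, the algorithm stops with an optimal solution after $O(\Delta^{p-1}N^\alpha\Lambda)$ subproblems.

**Proof** By Theorems 3 and 5, stage $k$ costs $O(2^{(p-1)k}\Lambda)$ subproblems. These bounds grow geometrically, so their sum is of the same order as the last one. The error bound follows from (3) and $\phi(x^k)\le\gamma_k$. Since $\phi$ is continuous and $D$ is closed, cluster points are optimal. This proves (a).

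For a positive integer $q$, let $k$ be the least integer $k\ge k_0$ with $2^{(p+1)k}\ge2q^{p+1}N$. Then $2^{(p-1)k}=O(q^{p-1}N^\alpha)$. If stage $k$ is reached, then $\gamma_k\le2\phi^*$ gives $\Delta_k\ge q$.

Taking $q=\Delta$ shows that the algorithm stops within the bound in (c). Whenever it stops, $y^*\in Q_\Delta\subset Q_{\Delta_k}$, so its output is optimal by Theorem 5. In (b), either the algorithm has stopped before stage $k$, or $x^k$ is optimal by Theorem 5. □

The rate in (a) is the classical one [5, 18]. The point of the theorem is that the sweeps give exactness while changing the bound in (a) by only a constant factor.

If all $f_i\ge1$ on $D$, we may take $l=(1,\dots,1)$, and then $R=\phi^*$. This gives the following deduction.

**Deduction 1** If all $f_i\ge1$ on $D$, $\phi^*\le N$, and some optimal outcome lies in $Q_\Delta$ for a known $\Delta$, then $(SP_D)$ is solved exactly with $O(\Delta^{p-1}N^\alpha(\log2N)^{p-1})$ convex programs.

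## 5 Optimality results

### 5.1 Number of convex programs

Take $n=p$ and $f_i(x)=x_i$. We allow queries that are much stronger than $(SCP_w)$. A query is any lower semicontinuous convex function $F:R^p\to R\cup\{+\infty\}$, so it may include extra convex constraints. The reply is a minimizer of $F$ over $D$, or the report that $F=+\infty$ on $D$. An algorithm must work however ties are broken.

**Theorem 7** There are $c>0$ and $N_0$, depending only on $p$, such that the following holds for all $N\ge N_0$ and all integers $\Delta\ge1$. Consider the polytopes $D\subset[1,\infty)^p$ with all vertices in $Q_\Delta$ and $\phi^*\le N$. If a randomized algorithm makes at most $t$ queries and finds an optimal solution with probability at least $2/3$ on each of them, then
$$t\ge c\,\Delta^{p-1}N^\alpha(\log N)^{p-1}.$$

We use the flatness theorem [10].

*There is $\kappa\ge1$, depending only on $p$, such that if a convex body in $R^d$, $d\le p+1$, contains no integer point, then some nonzero integer linear form varies by at most $\kappa$ on it.*

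Its application to thin regions along a curved surface follows Bárány and Larman [4]. The points $u^j$ below play the role of a hiding set in the sense of [9].

**Proof** If $\Delta\le2\kappa$, replace $\Delta$ by 1, which loses only a constant factor. So assume $\Delta=1$ or $\Delta>2\kappa$. Put
$$\eta=\frac{A}{\Delta N^{1/(p+1)}},\qquad \Omega=\{y\mid y_i\ge N^{1/(p+1)}\text{ for all }i,\ \ N/2\le z(y)\le N\}.$$
The constant $A$ is chosen below, and then $N_0$ is chosen to make $\eta$ small. Until $A$ is fixed, implied constants do not depend on it. We use Lebesgue measure in the coordinates $\log y$. The measure of $\Omega$ is at least a constant times $(\log N)^{p-1}$.

*Cells.* Write a vector as $\xi=\bar\xi\mathbf 1+\xi^\perp$, where $\mathbf 1=(1,\dots,1)$ and $\xi^\perp\perp\mathbf 1$. Let $\circ$ denote the coordinatewise product, and let $e_1,\dots,e_{p-1}$ be an orthonormal basis of $\mathbf 1^\perp$. For $y\in\Omega$ consider the cells
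$$\{y\circ(\mathbf 1+\xi)\mid |\xi^\perp-\eta\tau|\le\eta,\ \ \sigma\eta^2\le\bar\xi\le(\sigma+1)\eta^2\}.$$
The *lower cell* has $(\tau,\sigma)=(0,-2)$. The $2p-2$ *upper cells* have $(\tau,\sigma)=(\pm3pe_i,16p)$. All cells lie in $[1,\infty)^p$ when $N$ is large.

On the lower cell, $z\le z(y)(1+\bar\xi)^p<z(y)$. On an upper cell $z>z(y)$, because
$$\sum_i\log(1+\xi_i)\ge p\bar\xi-|\xi|^2\ge\big(16p^2-(3p+1)^2\big)\eta^2-O(\eta^4)>0.$$
Call $y$ *good* if each of its cells meets $Q_\Delta$.

*Most points are good.* Suppose that a cell $E$ of $y$ misses $Q_\Delta$. We claim that there is a nonzero $b\in Z^p$ such that $\beta=b\circ y$ satisfies
$$|\beta^\perp|=O\Big(\frac1{\Delta\eta}\Big),\qquad|\bar\beta|=O\Big(\frac1{\Delta\eta^2}\Big),\qquad\operatorname{dist}(b\cdot y,Z)=O\Big(\frac1\Delta\Big).\tag{6}$$
The form $b$ varies on $E$ by exactly $2\eta|\beta^\perp|+p\eta^2|\bar\beta|$. For $\Delta=1$, the first two bounds follow by applying flatness to $E$, and the third is trivial.

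For $\Delta>2\kappa$, apply flatness to the convex body $\{(qy',q)\mid y'\in E,\ \Delta/2\le q\le\Delta\}$, which has no integer point. We obtain a form $(b,b_0)$, and $b\neq0$ because $\Delta/2>\kappa$. The slice $q=\Delta$ gives the first two bounds. Varying $q$ gives $|b\cdot y'+b_0|\le2\kappa/\Delta$ for $y'\in E$. The first two bounds give $|b\cdot(y'-y)|=O(1/\Delta)$, and the third follows.

Some coordinate of $\beta$ has absolute value at least $N^{1/(p+1)}=A/(\Delta\eta)$. For large $A$, after changing the sign of $b$ if necessary, (6) therefore gives $\bar\beta/2\le\beta_i\le2\bar\beta$ for all $i$. It follows that $b>0$, that $b_i/b_j\le4N$ for all $i,j$, and that $\bar\beta$ is of the order of
$$T_b=(Nz(b))^{1/p}\ge1.$$
In particular $T_b=O(1/(\Delta\eta^2))$.

Fix such a vector $b$, and consider the points $y$ that give rise to it. By (6), $(\log y)^\perp$ lies within $O(1/(\Delta\eta T_b))$ of $-(\log b)^\perp$. When $(\log y)^\perp$ is fixed, $y$ moves on a ray. On that ray the measure is a constant times $ds/s$, where $s=b\cdot y$. Since $s$ is of order $T_b$ and within $O(1/\Delta)$ of an integer, the ray contributes $O(1/\Delta)$. Hence these points $y$ have measure
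$$O\big(\Delta^{-1}(\Delta\eta T_b)^{-(p-1)}\big).$$

The admissible $b$ with $T/2<T_b\le T$ lie in $O((\log N)^{p-1})$ dyadic boxes, each with $O(T^p/N)$ integer points. Summing over the powers of two $T=O(1/(\Delta\eta^2))$, we find that the points that are not good have measure
$$O\Big(\frac{(\log N)^{p-1}}{\Delta^{p+1}\eta^{p+1}N}\Big)=O\big(A^{-(p+1)}(\log N)^{p-1}\big).$$
Fix $A$ so that this is at most half the measure of $\Omega$.

*The instances.* By Fubini's theorem there is $\Gamma\in[N/2,N]$ such that the good points on the surface $z=\Gamma$ have $(p-1)$-dimensional measure at least a constant times $(\log N)^{p-1}$. Among them choose a maximal family $y^1,\dots,y^J$ whose logarithms are $A'\eta$-separated, where $A'$ is a large constant. By maximality, $J$ is at least a constant times
$$\eta^{-(p-1)}(\log N)^{p-1}=A^{-(p-1)}\Delta^{p-1}N^\alpha(\log N)^{p-1}.$$

Choose a point of $Q_\Delta$ in every upper cell of every $y^j$, and let $D_0$ be the convex hull of these points. Choose $u^j\in Q_\Delta$ in the lower cell of $y^j$. The $u^j$ are distinct when $A'$ is large. Let $D_j=co(D_0\cup\{u^j\})$.

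The function $z^{1/p}$ is concave, so $z>\Gamma$ on $D_0$. Since $z(u^j)<\Gamma\le N$, the point $u^j$ is the unique optimal solution on $D_j$, and $D_j$ belongs to the stated class for $1\le j\le J$.

We claim that for each $w\ne0$,
$$w\cdot u^j\le\min_{y\in D_0}w\cdot y\quad\text{for at most one }j.\tag{7}$$
Suppose the inequality holds for $j$, and put $\beta=w\circ y^j$. Choose $i$ and a sign with $\pm\beta^\perp\cdot e_i\le-|\beta^\perp|/p$. Let $g$ be the chosen point of the corresponding upper cell. For some $\theta\in[16p+1,16p+3]$,
$$0\le w\cdot(g-u^j)\le-3\eta|\beta^\perp|+2\eta|\beta^\perp|+p\theta\eta^2\bar\beta.$$
As $\beta\ne0$, this forces $\bar\beta>0$ and $|\beta^\perp|=O(\eta\bar\beta)$. Hence $w>0$ and $(\log y^j)^\perp=-(\log w)^\perp+O(\eta)$. All $y^j$ have the same product, so for large $A'$ this holds for at most one $j$.

*The queries.* Fix the replies for $D_0$. On $D_j$, give the same reply whenever it is valid. For a query $F$, the convex set $G=\{F<\min_{D_0}F\}$ is disjoint from $D_0$. The reply for $D_0$ is valid for $D_j$ unless $G$ meets $D_j$.

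If $G\neq\emptyset$, there is $w\ne0$ with $w\cdot y\le m$ on $G$, where $m=\min_{D_0}w\cdot y$. If $w\cdot u^j>m$, every point of $D_j$ with $w\cdot y\le m$ lies in $D_0$, so $G$ misses $D_j$. By (7), each query therefore distinguishes at most one $D_j$ from $D_0$.

Fix the random choices of the algorithm and follow its first $t$ queries on $D_0$. On all but at most $t$ of the $D_j$ it receives these same replies and returns one and the same point. So it is correct on at most $t+1$ of them. Averaging over the random choices gives $t+1\ge2J/3$. □

### 5.2 Running time for linear data

Theorem 7 does not cover algorithms that inspect the constraints. For these we use the Strong Exponential Time Hypothesis (SETH) [7]: for every $\delta>0$ there is a clause width for which no deterministic algorithm decides satisfiability of formulas in $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**Theorem 8** Consider the instances of $(SP_D)$ with affine factors and linear constraints, given by rational data of length $L$, that have an integer optimal outcome.

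(a) They can be solved exactly in deterministic time $(\phi^*)^{\alpha+o(1)}L^{O(1)}$.

(b) Under SETH, they cannot be solved in deterministic time $(\phi^*)^{\alpha-\delta}L^{O(1)}$ for any fixed $\delta\in(0,\alpha)$.

The proof of (b) uses curvature to force integrality, as Matsui's reduction [14] does. Its feasible set is a polytope of Sherali–Adams type [19].

**Proof of (a)** Run Algorithm 1 with $l=\mathbf 1$ and $\Delta=1$, omitting the sweeps. In the last stage $\gamma_k\le2^{(p+1)k}=O(\phi^*)$. Write $\gamma=\gamma_k$ and $\varepsilon=\varepsilon_k$. For each remaining box $B$, compute positive rationals $\kappa_\pm$ of polynomial length with
$$(1-\varepsilon)^2\gamma\le\frac{\kappa_-^p}{z(w_B)}\le(1-\varepsilon)\gamma,\qquad\frac{\gamma}{1-\varepsilon}\le\frac{\kappa_+^p}{z(w_B)}\le\frac{\gamma}{(1-\varepsilon)^2}.$$
The set $P_B=\{y\ge\mathbf 1\mid\omega(y)\in B,\ \kappa_-\le w_B\cdot y/p\le\kappa_+\}$ is a polytope. By (1) and Theorem 3, some $P_B$ contains $y^*$.

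By (1), $(1-\varepsilon)^3\gamma\le z\le(1-\varepsilon)^{-2}\gamma$ on every $P_B$. This range contains $O(1+\varepsilon\gamma)=O((\phi^*)^\alpha)$ integers. By the divisor bound, each has $(\phi^*)^{o(1)}$ ordered factorizations into $p$ factors. A point belongs to at most $2^{p-1}$ of the $P_B$.

Lenstra's algorithm [13] decides integer feasibility in fixed dimension in polynomial time. Combined with bisection, it lists the integer points of the $P_B$ in polynomial time per polytope and per point. Test all these points by linear programming. The test of $y^*$ succeeds and returns an optimal solution. □

**Proof of (b)** Take a formula of fixed clause width with $\nu$ variables, $\nu$ large, and $m=\nu^{O(1)}$ clauses. Let $r=p-1$, $s=\lceil\nu^{1/3}\rceil$ and $J=\lceil\nu/(rs)\rceil$. After adding dummy variables, divide the variables into $J$ groups of size $rs$. Read an assignment of group $j$ as a vector $x_j\in\{0,\dots,2^s-1\}^r$ written in binary. For a large integer constant $c$, put
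$$b=2^{s+c},\qquad\rho=2^{-\lceil\sqrt\nu\rceil},\qquad K=b^J/\rho=2^{\nu/r+o(\nu)},$$
$$h_j=b^{j-1}/K,\qquad t(x)=\sum_jh_jx_j\in[0,\rho]^r.$$
Let $d=2\lceil3\sqrt\nu\rceil$, and define
$$\pi(t)=\prod_{i\le r}(1+t_i),\qquad g(t)=\prod_{i\le r}\sum_{k=0}^{d-1}(-t_i)^k,\qquad\text{so that}\quad\pi(t)g(t)=\prod_{i\le r}(1-t_i^d).$$

*The instance.* A point of $D$ specifies, for every set of at most $rd$ groups, a probability distribution on the assignments of those groups. The distributions are required to have consistent marginals. This polytope has a description of size $2^{o(\nu)}$, and every assignment defines a point of it.

Call a function *local* if it depends on at most $rd$ groups. A point of $D$ gives each local function an expectation $E$. Since the multilinear expansion in the Boolean variables is unique, $E$ extends to a well-defined linear functional on sums of local functions.

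Put
$$V=(rsJ+1)^{rd},\qquad W=2V+2,\qquad U=V+Wm=2^{o(\nu)},\qquad A=16(r+2)UK^2.$$
The multilinear expansion of $Ag(t(x))$ has at most $V$ monomials, all local. Round each coefficient up to an integer, and add $W$ times the number of violated clauses. The result is a polynomial $P(x)=Ag(t(x))+H(x)$ with integer coefficients. Here $H$ is a sum of nonnegative local functions whose maxima add up to at most $U$. The factors are
$$f_i=E[K(1+t_i)]\quad(i\le r),\qquad f_p=E[P].$$
They are affine on $D$ and take integer values at assignments. The instance is constructed in time $2^{o(\nu)}$.

*A convexity estimate.* Fix a point of $D$. Let $\tau=Et\in[0,\rho]^r$, $e_j=h_j(x_j-Ex_j)$ and $v=\sum_jE|e_j|^2$. We claim that
$$Eg(t)\ge g(\tau)+v/4.\tag{8}$$
Let $X,X'$ be independent copies of $x_j$. They are integer vectors, so
$$E|e_j|\le h_jE|X-X'|\le h_jE|X-X'|^2=2E|e_j|^2/h_j.$$
Also $\sum_{i<j}\max|e_i|\le2\sqrt r\,2^{-c}h_j$. Hence
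$$\sum_{i\ne j}E(|e_i||e_j|)\le8\sqrt r\,2^{-c}v.\tag{9}$$
In addition, $\sum_j\max|e_j|\le\sqrt r\rho$.

Write the Taylor expansion as $g(\tau+e)=\sum_{k\le rd}G_k(e,\dots,e)$, with $G_k$ symmetric and $k$-linear. On the complex polydisc of radius $1/2$ we have $|g|\le2^r$. Cauchy's estimates therefore bound the norm of $G_k$ by $2^r(4\sqrt r)^k$. At $\tau=0$ we have $G_2(e,e)=(|e|^2+(\mathbf 1\cdot e)^2)/2$. So $G_2(e,e)\ge|e|^2/3$ for $\tau\in[0,\rho]^r$ when $\nu$ is large.

Substitute $e=\sum_je_j$ and expand. Every resulting term is local, so $E$ acts on it as a true expectation. The linear terms contribute 0. The diagonal quadratic terms contribute at least $v/3$. By (9), the other quadratic terms contribute $O(2^{-c})v$. The terms of degree $k\ge3$ contribute at most $C^k\rho^{k-2}v$ in absolute value, for a constant $C$, and so $O(\rho)v$ in total. This proves (8) for large $c$ and $\nu$. In particular $f_p\ge Ag(\tau)>0$ on $D$.

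*An assignment is optimal.* Let $\hat x_j$ be a most probable value of $x_j$, and put $\theta=\sum_j\Pr(x_j\ne\hat x_j)$. Since $\Pr(X\ne X')\ge\Pr(X\neq\hat x_j)$ and $h_j\ge1/K$, we have $v\ge\theta/(2K^2)$. We also have
$$|\tau-t(\hat x)|_\infty\le\theta,\qquad|EH-H(\hat x)|\le U\theta.$$
The objective can be written as
$$\phi/K^r=A\,\pi(\tau)g(\tau)+A\,\pi(\tau)\big(Eg-g(\tau)\big)+\pi(\tau)EH.$$

Since $A\le2^{2\nu+o(\nu)}$ and $\rho^{d-1}\le2^{-5\nu}$, we have $Ard\rho^{d-1}\le1$. So on $[0,\rho]^r$ the function $A\pi g$ takes values in $[A-1,A]$ and is 1-Lipschitz in the maximum norm. On the same cube, $\pi$ takes values in $[1,2]$ and is $2r$-Lipschitz. By (8),
$$\frac{\phi-\phi(\hat x)}{K^r}\ge\theta\Big(\frac A{8K^2}-1-2U-2rU\Big)\ge0.$$
Thus some assignment is optimal, and its outcome is an integer vector.

*Conclusion.* At an assignment, $A-1+H\le\phi/K^r\le A+2H$. If the assignment satisfies the formula, then $H\le V$. Otherwise $H\ge2V+2$. So the formula is satisfiable exactly when $\phi^*\le K^r(A+2V)$. Moreover,
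$$\phi^*\le K^r(A+2U)=K^{p+1}2^{o(\nu)}=2^{\nu/\alpha+o(\nu)}.$$
The running time in (b) would therefore decide satisfiability in time $2^{(1-\delta/\alpha)\nu+o(\nu)}$ for every fixed clause width, contrary to SETH. □

## 6 Concluding remark

The convergence theorem of [20] has been strengthened in three respects.

(1) Algorithm 1 handles any fixed number of factors and has an explicit error bound on every instance.

(2) It reaches an exact optimum whenever one optimal outcome is rational, even if the outcome set is not polyhedral. A bound on the denominator is needed only in order to stop.

(3) The count in Deduction 1 is optimal in both $\Delta$ and $N$, including the logarithmic factor, among algorithms that access $D$ through convex programs.

Sections 2–4 use convexity only to make $(SCP_w)$ a convex program, so they remain valid for any compact $D$ and continuous positive factors. For example, a path, spanning tree or perfect matching that minimizes the product of two positive integer costs is found with $O((\phi^*)^{1/3}\log2\phi^*)$ single-cost computations, however large the individual costs are. If no optimal outcome is rational, we claim only the convergence in Theorem 6(a).
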